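# A Short Proof of the Tracking Guarantee for the GREAT Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the convergence theorem of Sasfi, Padoan, Markovsky, and Dörfler for the Grassmannian Recursive Algorithm for Tracking (GREAT). The proof rests on one matrix identity. Up to noise, a gradient step multiplies the part of the current basis that lies outside the true subspace by two symmetric contractions. Bounding their eigenvalues replaces the Riemannian Hessian estimate, the descent inequality, the trace estimates, and the gradient dominance property of the original analysis. The theorem is recovered under the same assumptions and with the same constants, after two necessary corrections to its printed statement. The argument also yields an error bound that is of first order in the noise and the drift.

## I. Introduction

The finite-horizon trajectories of a linear time-varying system form a subspace that moves over time, so such a system can be identified by subspace tracking. The GREAT algorithm [1] does this by geodesic gradient steps on a sliding window of data, extending the single-sample method GROUSE [2]. Its main guarantee [1, Thm. 1] is deterministic: under bounded noise, bounded drift, and sufficient excitation, the error decays exponentially to an explicit level. Variants on flag manifolds [3] and with a min-max cost [4] have since been proposed. To our knowledge, the proof in [1] is the only one available for this guarantee.

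That proof uses the squared chordal distance to the true subspace as a Lyapunov function. It bounds the Riemannian Hessian of this function, invokes the descent inequality for Lipschitz gradients on manifolds, estimates the five resulting signal and noise terms, and then establishes gradient dominance. Analyses for a fixed matrix use comparable tools. Alimisis and Vandereycken [5] obtain contraction of the geodesic distance for the same iteration from weak quasi-convexity, quadratic growth, and a curvature comparison. Gradient dominance also underlies the analysis in [6].

Our argument is closer to the study of additive updates, such as Oja's subspace rule [7]. Tang [8] proves exponential convergence of an update of this kind on low-rank random data by estimating the squared chordal distance. Hardt and Price [9] analyze the noisy power method by following an unsquared angular error through a contraction and a perturbation, and we borrow this viewpoint. We also use the idea that a geodesic step is a rescaled additive step, which Balzano [10] used for rank-one updates to show that GROUSE and Oja's algorithm are equivalent. No result of [1]–[10] is assumed in our proofs.

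Our contribution is to write the error after a geodesic step of any rank exactly, in the form (8) below. The matrix that governs this identity is symmetric, and its eigenvalues can be bounded directly from the assumptions. The theorem then follows from a scalar recursion. No differential geometry is needed beyond the formula that defines the algorithm.

Section II fixes notation, and Section III describes the data and the algorithm. Section IV states the results. Section V contains two examples concerning the statement and proof in [1], and Section VI concludes. All proofs are in the Appendix.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_i(\cdot)$ for the $i$-th largest singular value, and $\preceq$ for the semidefinite order. We use freely that $\|XY\|_F$ is at most both $\|X\|_F\|Y\|_2$ and $\|X\|_2\|Y\|_F$. Scalar functions act on symmetric matrices through their eigenvalues. The functions $\operatorname{sinc}s=(\sin s)/s$ and $s\cot s$ take the value $1$ at $s=0$.

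### B. Subspaces

Let $\operatorname{Gr}(n,d)$ be the set of $d$-dimensional subspaces of $\mathbb R^n$. For $\mathbf U\in\operatorname{Gr}(n,d)$, the plain letter $U\in\mathbb R^{n\times d}$ stands for an orthonormal basis, and we set $P_{\mathbf U}=UU^\top$ and $P_{\mathbf U}^\perp=I-P_{\mathbf U}$. The chordal distance is the metric

$$
d_2(\mathbf U,\mathbf V)=\|P_{\mathbf U}^\perp V\|_F=\|P_{\mathbf U}^\perp P_{\mathbf V}\|_F=\tfrac1{\sqrt2}\|P_{\mathbf U}-P_{\mathbf V}\|_F .
$$

It is the Euclidean norm of the vector of sines of the principal angles, while $\|P_{\mathbf U}-P_{\mathbf V}\|_2$ is the largest of these sines [11, Sec. 6.4.3]. Hence $\|P_{\mathbf U}-P_{\mathbf V}\|_2\le d_2(\mathbf U,\mathbf V)$.

### C. Grassmannian geometry

A tangent vector at $\mathbf\Gamma\in\operatorname{Gr}(n,d)$ is represented by $H\in\mathbb R^{n\times d}$ with $\Gamma^\top H=0$. If $H=Q_1\Sigma Q_2^\top$ is a thin singular value decomposition, then $\operatorname{Exp}_{\mathbf\Gamma}(H)$ has the orthonormal basis $(\Gamma Q_2\cos\Sigma+Q_1\sin\Sigma)Q_2^\top$ [12, Eq. (2.65)]. This basis equals

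$$
\Gamma\cos S+H\operatorname{sinc}S,\qquad S:=(H^\top H)^{1/2}=Q_2\Sigma Q_2^\top. \tag{1}
$$

## III. Problem setup

We work in the setting of [1]. Unknown subspaces $\mathbf U_t\in\operatorname{Gr}(n,d)$ are observed through samples $u_t\in\mathbb R^n$, $t=1,2,\dots$

**Assumption 1.** For every $t$, we have $u_t=\bar u_t+e_t$ with $\bar u_t\in\mathbf U_t$ and $\|e_t\|_2\le\epsilon$.

**Assumption 2.** For every $t$, we have $d_2(\mathbf U_t,\mathbf U_{t+1})\le c$.

The algorithm takes an initial estimate $\hat{\mathbf U}_{t_0}$, a window length $d\le T\le t_0+1$, a step size $\alpha>0$, and an iteration count $K\ge1$. It performs gradient descent on the cost $\|P_{\mathbf\Gamma}^\perp W_t\|_F^2$, where $W_t=[u_{t-T+1}\ \cdots\ u_t]$.

**Algorithm 1 (GREAT [1]).** For $t=t_0+1,t_0+2,\dots$, start from $\mathbf\Gamma_0=\hat{\mathbf U}_{t-1}$, compute

$$
\mathbf\Gamma_{k+1}=\operatorname{Exp}_{\mathbf\Gamma_k}\!\big(2\alpha P_{\mathbf\Gamma_k}^\perp W_tW_t^\top\Gamma_k\big),\qquad k=0,\dots,K-1, \tag{2}
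$$

and return $\hat{\mathbf U}_t=\mathbf\Gamma_K$.

The problem is to bound $d_2(\hat{\mathbf U}_t,\mathbf U_t)$ for all $t>t_0$.

## IV. Tracking guarantees

We first bound the noise in the data window, then analyze one gradient step, and finally state the tracking theorem.

### A. Signal and noise

Drift and measurement error both push the columns of $W_t$ out of $\mathbf U_t$. The following estimate is [1, Lemma 2], and the Appendix gives a shorter derivation.

**Lemma 1 (Noise bound).** *Under Assumptions 1 and 2, for all $t\ge T$,*

$$
\|P_{\mathbf U_t}^\perp W_t\|_F\le\delta_t:=c\|W_tD\|_F+\epsilon\sqrt T\,\big(c(T-1)+1\big),
$$

*where $D=\operatorname{diag}(T-1,\dots,1,0)$.*

The part of the window inside $\mathbf U_t$ must excite every direction of that subspace.

**Assumption 3.** There are constants with $0<\underline\sigma\le\sigma_d(P_{\mathbf U_t}W_t)\le\sigma_1(P_{\mathbf U_t}W_t)\le\overline\sigma$ for all $t\ge T$.

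### B. One step of gradient descent

For a radius $r\in[0,1)$ and a noise level $\bar\delta\ge0$, define

$$
\mu:=2\alpha\underline\sigma^2(1-r^2),\qquad \nu:=2\alpha\bar\delta\,(2\overline\sigma+\bar\delta). \tag{3}
$$

**Lemma 2 (Single step contraction).** *Let Assumptions 1–3 hold, and suppose that $\delta_t\le\bar\delta$, $2\alpha\overline\sigma^2\le1$, and $2r\nu+\nu^2\le r^2$. If $d_2(\mathbf\Gamma_k,\mathbf U_t)\le r$, then the update (2) satisfies*

$$
d_2(\mathbf\Gamma_{k+1},\mathbf U_t)\le(1-\mu)\,d_2(\mathbf\Gamma_k,\mathbf U_t)+\nu .
$$

The decrease is expressed in terms of the distance itself, so no gradient dominance property is needed to iterate it.

### C. Time-varying subspaces

The rate and the bias term of [1], with $r$ in place of the symbol $r_{\mathrm b}$ used there, are

$$
\begin{aligned}
\tilde\rho&:=1-4(1-r^2)(\alpha\underline\sigma^2-2\alpha^2\overline\sigma^4),\\
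\gamma_r(s)&:=8\alpha r\overline\sigma(1+4\alpha\overline\sigma^2)s+\big(4\alpha r+16\alpha^2\overline\sigma^2(r+2)\big)s^2+32\alpha^2\overline\sigma s^3+8\alpha^2s^4 .
\end{aligned}
$$

**Assumption 4.** For some $r\in[c,1)$, we have $d_2(\hat{\mathbf U}_{t_0},\mathbf U_{t_0+1})\le r$ and

$$
\gamma_r(\delta_t)\le(1-\tilde\rho)\Big(r^2-\frac{(2r-c)c}{1-\tilde\rho^K}\Big)\qquad\text{for all }t>t_0. \tag{4}
$$

We write $\|\delta\|_\infty=\sup_{t>t_0}\delta_t$. Including earlier times in the supremum would only weaken the bounds below.

**Theorem 1 (Tracking guarantee, [1, Thm. 1]).** *Let $0<\alpha<\underline\sigma^2/(2\overline\sigma^4)$, and let Assumptions 1–4 hold. Then $\tilde\rho\in(0,1)$, and for every $t=t_0+\tau$ with $\tau\ge1$, Algorithm 1 satisfies*

$$
d_2(\hat{\mathbf U}_t,\mathbf U_t)^2\le\tilde\rho^{K\tau}d_2(\hat{\mathbf U}_{t_0},\mathbf U_{t_0})^2+\frac{1-\tilde\rho^{K\tau}}{1-\tilde\rho}\gamma_r(\|\delta\|_\infty)+\frac{1-\tilde\rho^{K\tau}}{1-\tilde\rho^K}\tilde\rho^K(2r-c)c. \tag{5}
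$$

*In particular,*

$$
\limsup_{t\to\infty}d_2(\hat{\mathbf U}_t,\mathbf U_t)^2\le\frac{\gamma_r(\|\delta\|_\infty)}{1-\tilde\rho}+\frac{\tilde\rho^K}{1-\tilde\rho^K}(2r-c)c. \tag{6}
$$

**Remark 1.** In [1], the exponent in (5) is printed as $Kt$, and (6) is printed with an equality sign. The proof there starts its recursion at time $0$ and derives only upper bounds, so (5) and (6) are the intended statements. Example 1 shows that both corrections are necessary.

The proof of Theorem 1 squares the inequality of Lemma 2. Iterating it without squaring gives a second bound.

**Corollary 1 (First-order bias).** *Under the hypotheses of Theorem 1, with $\kappa:=(1-\mu)^K$,*

$$
d_2(\hat{\mathbf U}_t,\mathbf U_t)\le\kappa^\tau d_2(\hat{\mathbf U}_{t_0},\mathbf U_{t_0})+(1-\kappa^\tau)\left(\frac{\|\delta\|_\infty(2\overline\sigma+\|\delta\|_\infty)}{\underline\sigma^2(1-r^2)}+\frac{\kappa c}{1-\kappa}\right).
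$$

For small noise and drift, with the other parameters fixed, this bounds the asymptotic distance by $O(\|\delta\|_\infty+c)$. The bound (6) gives $O(\sqrt{\|\delta\|_\infty+c})$.

## V. Examples

Neither example is used in the proofs.

**Example 1 (The printed statement).** Take $n=2$, $d=T=K=1$, and $u_t=(1,0)^\top$, with $\mathbf U_t$ spanned by $u_t$. Let $c=\epsilon=0$, $\underline\sigma=\overline\sigma=1$, $\alpha=1/4$, and $r=1/2$. If the initial estimate makes the angle $\pi/6$ with $\mathbf U_t$, all hypotheses of Theorem 1 hold. The update (2) maps the angle $\theta$ to $\theta-\frac14\sin2\theta$.

The error at time $t_0+1$ is therefore positive and independent of $t_0$. With the exponent $Kt$, its bound would tend to zero as $t_0\to\infty$, which is impossible. The same data also satisfy the hypotheses with a small $\epsilon>0$. The error still tends to zero while the right-hand side of (6) is positive, so (6) can be strict.

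**Example 2 (A step of the original proof).** Part II of the proof of [1, Lemma 3] uses the inequality

$$
\|P_{\mathbf\Gamma}^\perp P_{\mathbf U}WW^\top P_{\mathbf U}\Gamma\|_F\le\overline\sigma^2\|P_{\mathbf\Gamma}^\perp P_{\mathbf U}\Gamma\|_F ,
$$

which can fail. Let $\mathbf U$ be spanned by the first two coordinate vectors of $\mathbb R^3$, and take

$$
WW^\top=\begin{bmatrix}2&1&0\\1&2&0\\0&0&0\end{bmatrix},\qquad\Gamma=\begin{bmatrix}1&0\\0&\cos\theta\\0&\sin\theta\end{bmatrix},\qquad 0<\theta<\frac\pi2 .
$$

Then $\overline\sigma^2=3$ is admissible and $d_2(\mathbf\Gamma,\mathbf U)=\sin\theta<1$. The two sides equal $\sin\theta\sqrt{1+4\cos^2\theta}$ and $3\sin\theta\cos\theta$, so the inequality is violated when $\cos^2\theta<1/5$. Our proof does not use this inequality, and it shows that Theorem 1 is unaffected.

## VI. Conclusions

The tracking guarantee for GREAT follows from an exact expression for the error after one step and an eigenvalue bound for a symmetric $d\times d$ matrix. The argument covers every radius and step size allowed in [1], and it also gives a bias of first order. Whether a similar identity is available for the variants in [3], [4] is a question for future work.

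## Appendix

### Proof of Lemma 1

For $0\le i<T$, Assumption 1 gives

$$
P_{\mathbf U_t}^\perp u_{t-i}=(P_{\mathbf U_{t-i}}-P_{\mathbf U_t})u_{t-i}+P_{\mathbf U_{t-i}}^\perp e_{t-i}.
$$

By Assumption 2, $\|P_{\mathbf U_{t-i}}-P_{\mathbf U_t}\|_2\le ic$, so this vector has norm at most $ic\|u_{t-i}\|_2+\epsilon$. The triangle inequality in $\mathbb R^T$ yields $\|P_{\mathbf U_t}^\perp W_t\|_F\le c\|W_tD\|_F+\epsilon\sqrt T\le\delta_t$. ∎

### Proof of Lemma 2

Write $P=P_{\mathbf U_t}$, $W=W_t$, and $\Gamma=\Gamma_k$. Split $2\alpha WW^\top=A+N$, where $A:=2\alpha PWW^\top P$. Assumption 3 and $2\alpha\overline\sigma^2\le1$ give

$$
2\alpha\underline\sigma^2P\preceq A\preceq P. \tag{7}
$$

Expanding $W=PW+P^\perp W$ and using Lemma 1 gives $\|N\|_F\le2\alpha(2\overline\sigma\bar\delta+\bar\delta^2)=\nu$. The tangent vector in (2) is thus

$$
H=(I-\Gamma\Gamma^\top)A\Gamma+E,\qquad E:=P_{\mathbf\Gamma}^\perp N\Gamma,\qquad\|E\|_F\le\nu .
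$$

Since $A=PA$ and $\|P_{\mathbf\Gamma}^\perp P\|_F\le r$, the matrix $S=(H^\top H)^{1/2}$ satisfies

$$
\|S\|_2=\|H\|_2\le r+\nu\le\sqrt2\,r<\pi/2 .
$$

We may therefore write (1) as $\Gamma_{k+1}=(\Gamma\,S\cot S+H)\operatorname{sinc}S$. Multiplying by $P^\perp$ and using $P^\perp A=0$ gives

$$
\boxed{\;P^\perp\Gamma_{k+1}=\big(P^\perp\Gamma\,M+P^\perp E\big)\operatorname{sinc}S,\qquad M:=S\cot S-\Gamma^\top A\Gamma .\;} \tag{8}
$$

Both terms of $M$ are symmetric, and they satisfy

$$
(1-r^2)I\preceq S\cot S\preceq I,\qquad\mu I\preceq\Gamma^\top A\Gamma\preceq I .
$$

The first pair of bounds holds because $1\ge s\cot s\ge\cos s\ge1-s^2/2\ge1-r^2$ for $0\le s\le\sqrt2\,r$. The second follows from (7) and $\Gamma^\top P\Gamma=I-\Gamma^\top P^\perp\Gamma\succeq(1-r^2)I$.

Subtracting gives $-r^2I\preceq M\preceq(1-\mu)I$. Since $\mu\le1-r^2$, we obtain $\|M\|_2\le1-\mu$. Also $\|\operatorname{sinc}S\|_2\le1$, so (8) yields

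$$
\|P^\perp\Gamma_{k+1}\|_F\le(1-\mu)\|P^\perp\Gamma\|_F+\nu .\qquad∎
$$

### Proof of Theorem 1

*Constants.* The function $\gamma_r$ is continuous, increasing, and unbounded. Hence $\bar\delta:=\|\delta\|_\infty$ is finite, and (4) holds with $\bar\delta$ in place of $\delta_t$. For $b:=\gamma_r(\bar\delta)/(1-\tilde\rho)$, we will use (4) in the form (10) below.

The step size condition gives $2\alpha\overline\sigma^2<1$ and $\tilde\rho<1$. Substituting (3) into the definitions gives

$$
\begin{aligned}
\tilde\rho&=1-2\mu+8(1-r^2)\alpha^2\overline\sigma^4\ \ge\ (1-\mu)^2>0,\\
\gamma_r(\bar\delta)&=2r(1+4\alpha\overline\sigma^2)\nu+2\nu^2\ \ge\ 2r\nu+\nu^2 .
\end{aligned} \tag{9}
$$

Since $c\le r$, rearranging (4) gives

$$
b\le r^2,\qquad\tilde\rho^Kr^2+(1-\tilde\rho^K)b\le(r-c)^2. \tag{10}
$$

In particular, $2r\nu+\nu^2\le b\le r^2$, so Lemma 2 applies. Squaring its conclusion and using (9) shows that, whenever $d_2(\mathbf\Gamma_k,\mathbf U_t)\le r$,

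$$
d_2(\mathbf\Gamma_{k+1},\mathbf U_t)^2\le\tilde\rho\,d_2(\mathbf\Gamma_k,\mathbf U_t)^2+(1-\tilde\rho)b\le r^2. \tag{11}
$$

*Recursion.* Let $x_t=d_2(\hat{\mathbf U}_t,\mathbf U_t)$ and $y_t=d_2(\hat{\mathbf U}_{t-1},\mathbf U_t)$, so that $y_t\le x_{t-1}+c$ by Assumption 2. If $y_t\le r$, then applying (11) $K$ times and using (10) gives

$$
x_t^2\le\tilde\rho^Ky_t^2+(1-\tilde\rho^K)b\le(r-c)^2, \tag{12}
$$

and hence $y_{t+1}\le r$. Since $y_{t_0+1}\le r$ by Assumption 4, both $y_t\le r$ and (12) hold for all $t>t_0$.

It follows that $y_t\le\min\{x_{t-1},r-c\}+c$, and squaring gives $y_t^2\le x_{t-1}^2+(2r-c)c$. Inserting this into (12) yields

$$
x_t^2\le\tilde\rho^Kx_{t-1}^2+(1-\tilde\rho^K)b+\tilde\rho^K(2r-c)c .
$$

Iterating $\tau$ times gives (5), and letting $\tau\to\infty$ gives (6). ∎

### Proof of Corollary 1

The preceding proof shows that Lemma 2 applies at every step. Applying it $K$ times gives $x_t\le\kappa(x_{t-1}+c)+(1-\kappa)\nu/\mu$. The claim follows by iterating $\tau$ times and substituting (3). ∎
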